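\documentclass[a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{tcolorbox}
\usepackage{xspace}
\usepackage{mathtools}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{a4wide}
\usepackage{hyperref}

\title{Membership in Integer Cones of Polytopes is $2^{\Omega(2^d)}$-Hard,\\ With or Without the ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}{Claim}
\newenvironment{claimproof}{\begin{proof}[Proof of the claim]\renewcommand{\qedsymbol}{$\lhd$}}{\end{proof}}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Ic}{\mathcal{I}}
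\newcommand{\IntCone}{\mathsf{IntCone}}
\newcommand{\enc}{\mathsf{enc}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\FPT}{\mathsf{FPT}}
\newcommand{\Wone}{\mathsf{W}[1]}
\DeclareMathOperator{\diag}{diag}
\newcommand{\PointInCone}{\textsc{Point in Cone}\xspace}
\newcommand{\BinPacking}{\textsc{Bin Packing}\xspace}
\newcommand{\SubsetSumRep}{\textsc{Subset Sum with Multiplicities}\xspace}
\newcommand{\Clique}{\textsc{Clique}\xspace}
\newcommand{\kSAT}{$k$-\textsc{SAT}\xspace}

\begin{document}

\maketitle

\begin{abstract}
The \PointInCone problem asks whether a point $q\in\ZZ^d$ is a sum of integer points of a bounded polytope $\Pc\subseteq\RR^d$. Kowalik, Lassota, Majewski, Pilipczuk and Soko\l{}owski [SOSA 2024] proved that under the ETH it cannot be solved in time $\enc^{2^{o(d)}}$, where $\enc$ is the length of the input. Jansen, Ohnesorge and Pirotton [ICALP 2026] extended this to \BinPacking with $d$ item sizes.

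We strengthen the lower bound in three ways. First, the weaker assumption $\FPT\neq\Wone$ already excludes time $2^{o(2^d)}\cdot\enc^{\Oh(1)}$, even for simplices and for \BinPacking. Second, the SETH excludes time $2^{(3/4-\eps)2^d}\cdot\enc^{2^{o(d)}}$ for \PointInCone, for every $\eps>0$. Third, if $\Pc$ is accessed through a separation oracle, then $2^{(3/4-\eps)2^d}$ queries are necessary \emph{unconditionally}. In that model the bound is optimal up to a factor of $4/3$ in the exponent: we show that $2^{2^d+\Oh(d)}\cdot\log\Delta$ queries suffice when $\Pc\subseteq[-\Delta,\Delta]^d$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In high-multiplicity \BinPacking the items come in $d$ sizes, and both the sizes and the numbers of items are written in binary. The possible contents of one bin are the integer points of a simplex, and a packing expresses the vector of all items as a sum of such points. Replacing the simplex by any bounded polytope $\Pc\subseteq\RR^d$ leads to \PointInCone: is a given $q\in\ZZ^d$ a nonnegative integer combination of integer points of $\Pc$? Goemans and Rothvoss~\cite{GR} solved both problems in time $\enc^{2^{\Oh(d)}}$, where $\enc$ stands for the bit-length of the input. Recently, Koana and Kumabe~\cite{KK} proved that \BinPacking is fixed-parameter tractable in $d$. Jansen, Ohnesorge and Schumacher~\cite{JOS} then obtained running time $2^{2^{\Oh(d)}}\cdot\enc^{\Oh(1)}$ for both problems.

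The first doubly-exponential lower bound is due to Kowalik, Lassota, Majewski, Pilipczuk and Soko\l{}owski~\cite{KLMPS}: under the Exponential-Time Hypothesis (ETH), \PointInCone cannot be solved in time $\enc^{2^{o(d)}}$. Their proof in fact yields a bound of $2^{\Omega(2^d)}$, with an unspecified constant, for polytopes given by exponentially many inequalities. Jansen, Ohnesorge and Pirotton~\cite{JOP} excluded time $\enc^{2^{o(d)}}$ for \BinPacking as well. They spend several item sizes on each bit of an index, so the resulting bound is $2^{\Omega(2^{\delta d})}$ for a small $\delta>0$. It was noted in~\cite{JOS} that these reductions exclude time $2^{2^{o(d)}}\cdot\enc^{\Oh(1)}$ assuming only $\mathsf{NP}\not\subseteq\mathsf{SUBEXP}$.

All these results derive double-exponential hardness from an assumption that is itself exponential. Our first theorem shows that the basic assumption of parameterized complexity is enough. It also brings the full exponent $2^d$ to \BinPacking.

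\begin{theorem}
\label{thm:main}
The following hold for \PointInCone, even when $\Pc$ is a simplex, and for \BinPacking with $d$ item sizes.
\begin{enumerate}
\item[(a)] Unless $\FPT=\Wone$, the problem cannot be solved in time $2^{o(2^d)}\cdot\enc^{\Oh(1)}$.
\item[(b)] Unless the ETH fails, the problem cannot be solved in time $2^{o(2^d)}\cdot\enc^{o(2^d/d^3)}$.
\end{enumerate}
\end{theorem}

Part (b) implies the main theorems of both~\cite{KLMPS} and~\cite{JOP}. Under the Strong Exponential-Time Hypothesis (SETH) we obtain an explicit constant in the exponent.

\begin{theorem}
\label{thm:seth}
Unless the SETH fails, there is no $\eps>0$ for which \PointInCone can be solved in time $2^{(3/4-\eps)2^d}\cdot\enc^{2^{o(d)}}$.
\end{theorem}

For instance, this excludes time $1.68^{2^d}\cdot\enc^{\Oh(1)}$. For algorithms that learn about $\Pc$ through a separation oracle, the same exponent holds with no hypothesis, and the constant $3/4$ cannot be raised above $1$.

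\begin{theorem}
\label{thm:oracle}
Consider \PointInCone with $\Pc\subseteq[-\Delta,\Delta]^d$ given by a separation oracle.
\begin{enumerate}
\item[(a)] For every $\eps>0$ and all sufficiently large $d$, every algorithm needs at least $2^{(3/4-\eps)2^d}$ queries in the worst case. This holds even for randomized algorithms with error probability $1/3$, and even if $\Delta$, $q$ and all answers of the oracle have $2^{\Oh(d)}$ bits.
\item[(b)] There is a deterministic algorithm making $2^{2^d+\Oh(d)}\cdot\log\Delta$ queries.
\end{enumerate}
\end{theorem}

Behind Theorem~\ref{thm:oracle} is a Helly-type statement (Theorem~\ref{thm:helly}): if $q$ is not in the integer cone, then some $2^{2^d}$ of the inequalities defining $\Pc$ already witness this, and $2^{(3/4-o(1))2^d}$ of them may be needed. For comparison, the absence of integer points in $\Pc$ is always witnessed by $2^d$ inequalities, by the theorem of Doignon, Bell and Scarf~\cite{Doignon,Bell,Scarf}.

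We now outline the proofs and what they owe to earlier work. The common ingredient is that \emph{every} set of $2^s$ nonnegative integers is the set of values of one unknown in a linear system with only $s+\Oh(1)$ nonnegative integer unknowns. A system with $\Oh(s)$ unknowns generating a geometric progression of length $2^s$ appears in~\cite{JOPT}, and~\cite{JOP} uses $\Oh(s)$ unknowns to read an entry of a table. We need the leading constant to be $1$. To achieve this, we repeatedly double the number of integer points of a simplex at the price of one dimension, placing the second copy at a much larger scale than the first. Kaibel and Weltge~\cite{KW} gave a simplex whose integer points are $\{0,1\}^s$, but these points satisfy too many additive relations to carry arbitrary values. The unimodular matrices that we use for rescaling are in the spirit of the lattice approximation of Paz and Schnorr~\cite{PS}.

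For Theorems~\ref{thm:seth} and~\ref{thm:oracle} we also refine the gadget of~\cite{KLMPS}, which goes back to an example in~\cite[Section~8]{GR}. That gadget places one point above each vertex of a cube. We place a triangle above almost every vertex of a $(d-2)$-dimensional cube, which gives about $\frac34\cdot2^d$ unknowns, and by the first ingredient each unknown carries almost one bit. The small remaining part of the cube holds polytopes of constant dimension with many facets, which test conditions on these bits. The upper bound in Theorem~\ref{thm:oracle} combines the parity arguments of~\cite{Bell,Scarf} and of Eisenbrand and Shmonin~\cite{ES} with the centerpoint method, as used for integer optimization by Basu and Oertel~\cite{BO}.

Two questions remain open. We do not know the right constant between $3/4$ and $1$ in Theorem~\ref{thm:oracle}. Moreover, its part (b) counts only queries, and we do not know whether \emph{time} $2^{\Oh(2^d)}\cdot\enc^{\Oh(1)}$ is achievable.

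\section{Preliminaries}
\label{sec:prelims}

We write $[n]\coloneqq\{1,\ldots,n\}$ and $[n]_0\coloneqq\{0,\ldots,n-1\}$. Logarithms are binary. A list of positive numbers is \emph{$R$-lacunary} if, after sorting, each term is at least $R$ times the previous one.

\subparagraph*{Euclidean spaces.}
The coordinates of a vector $x$ are $x(1),x(2),\ldots$, and $\one$ is the all-ones vector. The symbol $\|\cdot\|$ denotes the $\ell_1$-norm of a vector and the induced norm of a matrix, which is the largest norm of a column. For $X\subseteq\ZZ^d$, the \emph{integer cone} $\IntCone(X)$ consists of the sums of all finite multisets of points of $X$.

\subparagraph*{Polytopes.}
As in~\cite{KLMPS}, a \emph{polytope} is given by a finite list of linear inequalities with integer coefficients, and is not assumed to be bounded unless we say so.

\begin{tcolorbox}
\noindent\PointInCone

\smallskip
\noindent\textbf{Input:} A dimension $d$, a bounded polytope $\Pc\subseteq\RR^d$, and $q\in\ZZ^d$.

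\smallskip
\noindent\textbf{Question:} Does $q$ belong to $\IntCone(\Pc\cap\ZZ^d)$?
\end{tcolorbox}

An instance of \BinPacking consists of sizes $\sigma\in\ZZ_{>0}^d$, multiplicities $\mu\in\ZZ_{\geq0}^d$, a capacity~$C$ and a number of bins $N$. It is equivalent to the instance of \PointInCone in dimension $d+1$ with the simplex $\{(x,1)\mid x\geq0,\ \sigma^Tx\leq C\}$ and $q=(\mu,N)$. Hence it suffices to prove Theorem~\ref{thm:main} for \BinPacking. We allow equal sizes, as merging them only decreases $d$.

In the \emph{oracle model}, the algorithm receives $d$, $q$ and an integer $\Delta\geq2$ with $\Pc\subseteq[-\Delta,\Delta]^d$. A query is a rational point $x$. The oracle either confirms that $x\in\Pc$ or returns a defining inequality of $\Pc$ that $x$ violates. For the upper bound we will need the following result.

\begin{theorem}[Eisenbrand and Shmonin~\cite{ES}]
\label{thm:es}
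If $\Pc\subseteq\RR^d$ is a bounded polytope and $q\in\IntCone(\Pc\cap\ZZ^d)$, then $q\in\IntCone(X)$ for some $X\subseteq\Pc\cap\ZZ^d$ with $|X|\leq2^d$.
\end{theorem}

\subparagraph*{Hypotheses.}
The ETH~\cite{IPZ} says that for some $\delta>0$, $3$-\textsc{SAT} with $n$ variables has no $\Oh(2^{\delta n})$-time algorithm. The SETH~\cite{IP} says that for every $\delta>0$ there is $k$ such that \kSAT has no $\Oh(2^{(1-\delta)n})$-time algorithm. The assumption $\FPT\neq\Wone$ says that \Clique, the problem of detecting a $k$-clique in a $\nu$-vertex graph, cannot be solved in time $f(k)\cdot\nu^{\Oh(1)}$ for a computable $f$. The SETH implies the ETH, which implies $\FPT\neq\Wone$; see~\cite[Chapter~14]{book}. In Theorem~\ref{thm:main}(a) we use the customary effective reading of $o(n)$: at most $n/\omega(n)$ for a computable, nondecreasing and unbounded function $\omega$.

\subparagraph*{Subset Sum.}
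A \emph{system} is a finite set of linear equations with integer coefficients. Its unknowns always range over the \emph{nonnegative integers}. \SubsetSumRep asks whether a single equation $\sum_{i=1}^n a_ix_i=t$, with $a_1,\ldots,a_n,t$ positive, has a solution. Repeated coefficients may be dropped without changing the answer.

\begin{theorem}[{\cite[Theorem~3]{KLMPS}}]
\label{thm:ssm}
Under the ETH, \SubsetSumRep has no $2^{o(n)}$-time algorithm, even on instances with $t\leq2^{\Oh(n)}$.
\end{theorem}

We use two more tools. Both rest on standard arguments, which are given in Appendix~\ref{app:tools}.

\begin{lemma}
\label{lem:aggregate}
Given a system with $n$ unknowns and an integer $\Gamma\geq1$, one can compute in polynomial time a single equation with $n+1$ unknowns, positive coefficients and a positive right-hand side, whose solutions are exactly the vectors $(x,\Gamma-\|x\|)$, where $x$ is a solution of the system with $\|x\|\leq\Gamma$.
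\end{lemma}

\begin{lemma}
\label{lem:pencil}
Let $S\in\ZZ^{r\times r}$ be a singular matrix with $L$-bit entries. One can compute, in time $2^{\Oh(r^2)}\cdot L^{\Oh(1)}$, a matrix $U_0\in\ZZ^{r\times r}$ with entries of $2^{\Oh(r^2)}\cdot L$ bits such that $\det(U_0+\lambda S)=1$ for all $\lambda\in\ZZ$.
\end{lemma}

\section{Tables}
\label{sec:tables}

In this section we show how to store an arbitrary finite set in a system with few unknowns. We first produce a lacunary set, and then turn it into any prescribed one.

\begin{lemma}
\label{lem:lacunary}
Given integers $s\geq1$ and $R\geq2$, one can compute a system with exactly $2^s$ solutions, together with their list, such that the $2^s$ values of a designated unknown are $R$-lacunary. This can be done in either of two ways:
\begin{enumerate}
\item[(a)] with $s+3$ unknowns, in time $2^{\Oh(s^3)}\cdot(\log R)^{\Oh(1)}$;
\item[(b)] with $7s+1$ unknowns, in time $(2^s\log R)^{\Oh(1)}$.
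\end{enumerate}
\end{lemma}

\begin{proof}
Part (b) is essentially the gadget of~\cite{JOPT}, see also~\cite[Lemma~8]{JOP}. Put $M\coloneqq R^{2^s}$. Take the equation $v_0=1$ and, for $i\in[s]$,
\begin{gather*}
z_i+z_i'=1,\qquad p_i+\xi_i=Mz_i,\qquad p_i'+\xi_i'=Mz_i',\\
v_{i-1}=p_i+p_i',\qquad v_i=p_i+R^{2^{i-1}}p_i'.
\end{gather*}
Each choice of the bits $z_i'$ extends to exactly one solution, in which $v_i=R^{2^{i-1}z_i'}v_{i-1}$. Thus $v_s$ ranges over $\{R^j\mid j\in[2^s]_0\}$.

We turn to part (a). A \emph{frame} of dimension $r$ is an injective affine map $\ell\colon\RR^r\to\RR^{r+1}$ with integer coefficients such that
\begin{itemize}
\item $\one^T\ell(x)$ is a constant, denoted by $K$;
\item all coordinates of $\ell(x)$ are odd for $x\in\ZZ^r$; and
\item the set $E\coloneqq\{x\in\ZZ^r\mid\ell(x)\geq0\}$ is nonempty.
\end{itemize}
In particular $K\geq1$. The \emph{values} of the frame are the first coordinates of $\ell(x)$ for $x\in E$; they lie in $[1,K]$. We write $y(x)=Bx+b$ for the first $r$ coordinates of $\ell(x)$. They determine the last one, so $B$ is invertible. We first observe that $E$ is insensitive to small perturbations.

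\begin{claim}
\label{cl:robust}
Let $x\in\ZZ^r$ and $p\in\RR^{r+1}$ satisfy $\|p-\ell(x)\|\leq\|\ell(x)\|/(10K)$. Then $p\geq0$ if and only if $x\in E$. In that case $p(1)$ is between $0.9$ and $1.1$ times the first coordinate of $\ell(x)$.
\end{claim}

\begin{claimproof}
Let $\eta$ be the total absolute value of the negative coordinates of $\ell(x)$, so that $\|\ell(x)\|=K+2\eta$. If $x\in E$, then all coordinates of $\ell(x)$ are at least $1$, and $\|p-\ell(x)\|\leq0.1$. Otherwise $\eta\geq1$ and $\|p-\ell(x)\|\leq0.1+\eta/5<\eta$, whereas every nonnegative vector is at distance at least $\eta$ from $\ell(x)$.
\end{claimproof}

\begin{claim}
\label{cl:double}
Let $\rho\geq4$ be an integer. From a frame of dimension $r\geq2$ with $\rho$-lacunary values one can construct a frame of dimension $r+1$ with twice as many values, which are $(\rho/2)$-lacunary.
\end{claim}

\begin{claimproof}
We begin by finding a unimodular map that is nearly diagonal in the coordinates $y$. Let $\Pi\coloneqq\diag(1,\ldots,1,0)$, and apply Lemma~\ref{lem:pencil} to the singular integer matrix $S\coloneqq|\det B|\cdot B^{-1}\Pi B$, obtaining $U_0$. Let $\gamma\geq1$ be an integer bounding the absolute values of the entries of $BU_0B^{-1}$. Put
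\[
\lambda\coloneqq40r\gamma\rho K,\qquad\Lambda\coloneqq\lambda|\det B|,\qquad U\coloneqq U_0+\lambda S.
\]
Then $U$ permutes $\ZZ^r$, and the matrix
\[
G\coloneqq BUB^{-1}=\Lambda\Pi+BU_0B^{-1}=\begin{pmatrix}H&g\\h^T&*\end{pmatrix},
\]
where $H$ has order $r-1$, has determinant $1$. Since $\|H/\Lambda-I\|\leq r\gamma/\Lambda\leq1/2$, we have $\det H>0$ and $\|H^{-1}\|\leq2/\Lambda$. Define
\[
F_0\coloneqq\begin{pmatrix}I&0\\-h^TH^{-1}&1\end{pmatrix},\quad
F_1\coloneqq\begin{pmatrix}H/\Lambda&g/\Lambda\\0&1\end{pmatrix},\quad
D\coloneqq\diag\Big(\Lambda,\ldots,\Lambda,\frac1{\det H}\Big).
\]
The matrix $F_0G$ has upper rows $(H\ \ g)$, a zero lower left block and determinant $1$. So its lower right entry is $1/\det H$, which means that
\begin{equation}
\label{eq:diag}
F_0G=DF_1.
\end{equation}
Moreover, $\|F_0-I\|\leq2\gamma/\Lambda$ and $\|F_1-I\|\leq r\gamma/\Lambda$, and both bounds are at most $1/(20K)$. Hence for $j\in\{0,1\}$ and $x\in\ZZ^r$, Claim~\ref{cl:robust} applies to $p=(F_jy(x),\,K-\one^TF_jy(x))$ and gives
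\begin{equation}
\label{eq:same}
F_jy(x)\geq0\ \text{ and }\ \one^TF_jy(x)\leq K\quad\iff\quad x\in E.
\end{equation}

Next, we add a coordinate $z$. With $M\coloneqq K(1+\|D\|+\|D^{-1}\|)$, consider the affine maps
\begin{align*}
y'(x,z)&\coloneqq F_0Bx+(1-z)F_0b+zDF_1b,\\
\varphi_0(x,z)&\coloneqq K+Mz-\one^Ty'(x,z),\\
\varphi_1(x,z)&\coloneqq K+M(1-z)-\one^TD^{-1}y'(x,z).
\end{align*}
We have $y'(x,0)=F_0y(x)$ and, by~\eqref{eq:diag} and $BU=GB$, also $y'(Ux,1)=DF_1y(x)$. Let $E'$ be the set of integer points at which $y'$, $\varphi_0$ and $\varphi_1$ are all nonnegative. As $M>K$, every point of $E'$ has $z\in\{0,1\}$. For $z=0$, the conditions $y'\geq0$ and $\varphi_0\geq0$ give $\one^TD^{-1}y'\leq\|D^{-1}\|K\leq M$, so they imply $\varphi_1\geq0$. For $z=1$, the conditions $y'\geq0$ and $\varphi_1\geq0$ give $\one^Ty'\leq\|D\|K\leq M$, so they imply $\varphi_0\geq0$. Therefore~\eqref{eq:same} yields
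\[
E'=\{(x,0)\mid x\in E\}\cup\{(Ux,1)\mid x\in E\}.
\]
If $x\in E$ has value $v$, then by Claim~\ref{cl:robust} the first coordinate of $y'$ lies in $[0.9v,1.1v]$ at $(x,0)$, and in $[0.9\Lambda v,1.1\Lambda v]$ at $(Ux,1)$. Since $1\leq v\leq K$ and $\Lambda\geq\rho K$, these $2|E|$ numbers are $\frac9{11}\rho$-lacunary.

It remains to normalize. The map $\big((I+D^{-1})y',\varphi_0,\varphi_1\big)$ has constant coordinate sum $2K+M$. It is injective, because $y'$ and $\varphi_0$ determine $z$, and $F_0B$ is invertible. Multiply it by a positive common denominator of its coefficients, and then replace each coordinate $f$ by $2f+1$. The result is a frame whose set of points is $E'$. The last operation multiplies the ratio of two values by at least $2/3$, and $\frac9{11}\cdot\frac23>\frac12$.
\end{claimproof}

The frame $(2x(1)+1,\ 2x(2)+1,\ 1-2x(1)-2x(2))$ has dimension $2$ and a single value, so its values are $2^{s+1}R$-lacunary. Applying Claim~\ref{cl:double} $s$ times gives a frame $\ell(x)=\bar Bx+\bar b$ of dimension $r=s+2$ with $2^s$ values, which are $2R$-lacunary.

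We now convert this frame into an equation. Apply Lemma~\ref{lem:pencil} to the square matrix $S\coloneqq(\bar B\ \ 0)$, and let $B_0$ consist of the first $r$ columns of the resulting $U_0$. For $x\in\ZZ^r$ we have $x=B^{-1}(y(x)-b)$ and $\|\ell(x)\|\geq1$, so $\|x\|\leq\|B^{-1}\|(1+\|b\|)\|\ell(x)\|$. Put
\[
\lambda\coloneqq\big\lceil10K\|B_0\|\|B^{-1}\|(1+\|b\|)\big\rceil,\qquad\ell^*(x)\coloneqq\lambda\ell(x)+B_0x.
\]
By Claim~\ref{cl:robust} for $p=\ell^*(x)/\lambda$, the nonnegative vectors in $\ell^*(\ZZ^r)$ are those in $\ell^*(E)$, and their first coordinates are $R$-lacunary. The linear part of $\ell^*$ consists of the first $r$ columns of the unimodular matrix $U_0+\lambda S$. Thus, if $a^T$ is the last row of the inverse of this matrix, then
\[
\ell^*(\ZZ^r)=\{p\in\ZZ^{r+1}\mid a^Tp=\lambda a^T\bar b\}.
\]
This equation has $r+1=s+3$ unknowns and is the required system.

Each of the $s+1$ stages consists of one use of Lemma~\ref{lem:pencil}, a constant number of operations on rational matrices of order at most $s+3$, and an update of the list $E$. It multiplies the maximum bit-length by $2^{\Oh(s^2)}$. So all numbers have $2^{\Oh(s^3)}\log R$ bits, and the time bound follows.
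\end{proof}

The next step uses the classical fact that the multiples of a single number by a lacunary sequence can be steered almost independently modulo a given integer.

\begin{lemma}
\label{lem:table}
Let $e\in\{1,2\}$, $s\geq1$, $W\geq2$, and let $Y\subseteq[W]_0^e$ satisfy $1\leq|Y|\leq2^s$. One can compute a system whose unknowns include two $e$-tuples $w,\bar w$, together with the list of its solutions, such that $w$ ranges exactly over $Y$ and always $w+\bar w=(W-1)\one$. This can be done in either of two ways:
\begin{enumerate}
\item[(a)] with $s+3+5e$ unknowns, in time $2^{\Oh(s^3)}\cdot(\log W)^{\Oh(1)}$;
\item[(b)] with $7s+1+5e$ unknowns, in time $(2^s\log W)^{\Oh(1)}$.
\end{enumerate}
\end{lemma}

We call such a system a \emph{table for $Y$}, and $w$ its \emph{output}.

\begin{proof}
Let $T\coloneqq2^s$, and list $Y$ as $y_1,\ldots,y_T$, possibly with repetitions. Apply Lemma~\ref{lem:lacunary} with $R\coloneqq W+1$. Let $v$ be the designated unknown and $v_1<\dots<v_T$ its values. Fix $j\in[e]$. Put $\alpha_0\coloneqq0$, and let $\alpha_i$ be the least number such that $\alpha_i\geq\alpha_{i-1}$ and $\alpha_iv_i\in y_i(j)+W\ZZ$. Then $\alpha_i-\alpha_{i-1}<W/v_i$, so
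\[
0\leq(\alpha_T-\alpha_i)v_i<W\sum_{l\geq1}R^{-l}=1.
\]
Hence $\lfloor\alpha_Tv_i\rfloor\equiv y_i(j)\pmod W$ for all $i\in[T]$. Note that $\alpha_Tv_T$ is an integer. Introduce five unknowns $w(j),\bar w(j),h,\xi,\bar\xi$ and the equations
\[
(\alpha_Tv_T)\cdot v=v_T\cdot(Wh+w(j))+\xi,\qquad\xi+\bar\xi=v_T-1,\qquad w(j)+\bar w(j)=W-1.
\]
For $v=v_i$ they have a unique solution. In it $Wh+w(j)=\lfloor\alpha_Tv_i\rfloor$, and so $w(j)=y_i(j)$. We do this for every $j\in[e]$.
\end{proof}

\section{Reduction to Bin Packing}
\label{sec:binpacking}

This section proves Theorem~\ref{thm:main}. Both parts pass through the following reduction.

\begin{lemma}
\label{lem:binpacking}
An instance $\Ic$ of \SubsetSumRep with at most $n$ numbers can be transformed, in time $2^{\Oh(d^3)}\cdot\enc(\Ic)^{\Oh(1)}$, into an equivalent instance of \BinPacking with $d=\lceil\log(n+1)\rceil+10$ item sizes.
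\end{lemma}

\begin{proof}
Let $t$ be the target of $\Ic$, and let $Y$ consist of $0$ and the numbers of $\Ic$ not exceeding $t$. Then $\Ic$ is a \textsc{Yes}-instance if and only if $t$ is a sum of exactly $t$ elements of $Y$, repetitions allowed. Take the table for $Y$ from Lemma~\ref{lem:table}(a) with $s\coloneqq\lceil\log(n+1)\rceil$ and $W\coloneqq t+1$. Apply Lemma~\ref{lem:aggregate} to it, with $\Gamma$ being the largest norm of a solution. We obtain an equation $\sigma^Tx=\beta$ with $s+9$ unknowns, ordered so that over all solutions $x(1)$ ranges exactly over $Y$ and $x(1)+x(2)=t$.

Create items of sizes $\sigma(1),\ldots,\sigma(s+9)$ with multiplicities
\[
\mu(1)\coloneqq t,\qquad\mu(2)\coloneqq t^2-t,\qquad\mu(i)\coloneqq(t+3)\beta\quad\text{for }i\geq3.
\]
The capacity is $C\coloneqq\sigma^T\mu-t\beta\geq3\beta$. Add $t$ items of size $C-\beta$, called \emph{blockers}, and ask for a packing into $t+1$ bins. The total size of all items is exactly $(t+1)C$.

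Suppose that $\Ic$ is a \textsc{Yes}-instance. Choose solutions $x_1,\ldots,x_t$ of the equation with $\sum_jx_j(1)=t$. Then $\sum_jx_j(2)=t^2-t$, and all entries of the $x_j$ are at most $\beta$, so $\sum_jx_j\leq\mu$. Fill the $j$-th bin with a blocker and the items described by $x_j$. The remaining items have total size $C$ and go into the last bin.

Conversely, in any packing all bins are full, and no two blockers share a bin, as $C-\beta>C/2$. So the items packed with the blockers form solutions $x_1,\ldots,x_t$ of the equation. Since $\sum_j(x_j(1)+x_j(2))=t^2=\mu(1)+\mu(2)$, these bins contain all items of the first two sizes. Thus $t=\sum_jx_j(1)$ is a sum of $t$ elements of $Y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (b), apply Lemma~\ref{lem:binpacking} to an instance with $n$ numbers and $t\leq2^{\Oh(n)}$. Then $2^d=\Theta(n)$, and both the time of the reduction and the length of its output are $2^{\Oh(d^3)}$. An algorithm with running time $2^{o(2^d)}\cdot\enc^{o(2^d/d^3)}$ would decide the instance in time $2^{o(n)}$, contrary to Theorem~\ref{thm:ssm}.

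For (a), consider an instance of \Clique with vertex set $[\nu]_0$, at least one edge, and $2\leq k\leq\nu$. Let $Y$ be the set of ordered pairs of adjacent vertices. For all $1\leq i<j\leq k$, take a separate table for $Y$ from Lemma~\ref{lem:table}(b), with $s\coloneqq\lceil2\log\nu\rceil$ and output $(w_{ij},w_{ji})$. Add the equations $w_{ij}=w_{ij'}$ for all distinct $i,j,j'\in[k]$. This system is solvable if and only if the graph has a $k$-clique. The lists of solutions of the tables give a bound $\Gamma$ on the norm of its solutions. So Lemma~\ref{lem:aggregate} produces, in total time $\nu^{\Oh(1)}$, an equivalent instance of \SubsetSumRep with at most $n=\Oh(k^2\log\nu)$ numbers.

Lemma~\ref{lem:binpacking} turns it, in time $2^{\Oh(\log^3n)}\cdot\nu^{\Oh(1)}$, into an instance of \BinPacking with $2^d=\Theta(n)$. An algorithm with running time $2^{o(2^d)}\cdot\enc^{\Oh(1)}$ would therefore solve \Clique in time $2^{n/\omega(n)}\cdot\nu^{\Oh(1)}$, for some computable, nondecreasing and unbounded $\omega$. We conclude by a standard case distinction, cf.~\cite{CJ}. If $\omega(n)\geq k^2$, the running time is $\nu^{\Oh(1)}$. Otherwise $n$ is bounded by a computable function of $k$. Hence $\FPT=\Wone$.
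\end{proof}

\section{Reduction from \texorpdfstring{$k$}{k}-SAT}
\label{sec:seth}

Here we prove Theorem~\ref{thm:seth}, using an intermediate problem. A \emph{block program} of type $(n,c,m)$, where $m\geq1$, consists of
\begin{itemize}
\item a system whose unknowns are $n$ \emph{free} unknowns and $c$ \emph{blocks} $y_1,\ldots,y_c\in\ZZ_{\geq0}^m$;
\item a list of \emph{local} inequalities, each linear with integer coefficients and involving one block;
\item an integer $\Gamma\geq1$.
\end{itemize}
A solution of the program is a solution of the system that satisfies the local inequalities and has norm at most $\Gamma$. Blocks of dimension less than $m$ are allowed, as they can be padded with unknowns set to $0$. The next lemma shows that a free unknown uses only $4/3$ units out of a budget of $2^d$, while local inequalities use none.

\begin{lemma}
\label{lem:embed}
Given a block program of type $(n,c,m)$ and a positive integer $d$ such that
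\begin{equation}
\label{eq:budget}
\tfrac43n+2^{m+1}(c+d+4)\leq2^d,
\end{equation}
one can compute, in time polynomial in $2^d$ and the length of the program, an equivalent instance $(d,\Pc,q)$ of \PointInCone. Moreover:
\begin{enumerate}
\item[(i)] The description of $\Pc$ includes a bounding box. Each local inequality corresponds to one further inequality of $\Pc$, and deleting both preserves the equivalence.
\item[(ii)] Every number in the instance has bit-length polynomial in $2^d$, the number of equations of the program, and the largest bit-length of a number in the program.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the following variant of the construction in~\cite[Claim~1]{KLMPS}. Suppose that a polytope $\Fc_\chi\subseteq[-\Delta,\Delta]^r$ is given for each \emph{address} $\chi\in\{0,1\}^a$. Their \emph{stack} is the set of $(z,y)\in[0,1]^a\times[-\Delta,\Delta]^r$ satisfying, for every $\chi$ and every defining inequality $u^Ty\leq b$ of $\Fc_\chi$,
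\[
u^Ty\leq b+\big(\Delta\|u\|+|b|\big)\Big(\sum_{i\colon\chi(i)=0}z(i)+\sum_{i\colon\chi(i)=1}(1-z(i))\Big).
\]
For $z=\chi$ this is the original inequality, and for any other $z\in\{0,1\}^a$ it holds on the whole box. So the integer points of the stack are exactly the pairs $(\chi,y)$ with $y\in\Fc_\chi\cap\ZZ^r$.

Add to the system of the program unknowns $k_0,\ldots,k_c$ and the equations $k_j=1$. Lemma~\ref{lem:aggregate}, with the bound $\Gamma+c+1$, gives an equation
\begin{equation}
\label{eq:single}
\sum_{i=1}^{n+1}\sigma_ix_i+\kappa_0k_0+\sum_{j=1}^c\big(\kappa_jk_j+\tau_j^Ty_j\big)=\beta
\end{equation}
with positive coefficients, where $x_{n+1}$ is the unknown added by the lemma. Let $\Rc_j$ be the set of points of $[0,\Gamma]^m$ that satisfy the local inequalities of the $j$-th block. We define \emph{pieces}, each having a positive integer \emph{value}:
\begin{itemize}
\item a free piece of value $\sigma$, for each distinct number $\sigma$ among $\sigma_1,\ldots,\sigma_{n+1}$;
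\item a piece $(j,y)$ of value $\kappa_j+\tau_j^Ty$, for each $j\in[c]$ and $y\in\Rc_j\cap\ZZ^m$;
\item the spare piece, of value $\kappa_0$.
\end{itemize}

\begin{claim}
\label{cl:pieces}
The program is solvable if and only if some multiset of pieces has total value $\beta$. Every such multiset contains the spare piece exactly once.
\end{claim}

\begin{claimproof}
A solution of the program extends to a solution of~\eqref{eq:single} with all $k_j=1$ and $y_j\in\Rc_j$, which describes such a multiset. Conversely, given the multiset, let the $x_i$ count the free pieces (using one index for each distinct value), and let $k_0$ count the spare ones. Let $k_j$ be the number of pieces of the form $(j,y)$, and $y_j$ the sum of their vectors $y$. This is a nonnegative solution of~\eqref{eq:single}. By Lemma~\ref{lem:aggregate} it satisfies the extended system and the norm bound. In particular all $k_j$ equal $1$, so $y_j\in\Rc_j$ for $j\in[c]$.
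\end{claimproof}

We now represent pieces by integer points. The last coordinate of a point is called its \emph{weight}. Split the values of the free pieces into triples $(\sigma,\sigma',\sigma'')$ and at most two leftovers. Let $M$ be $\beta^2+1$ times the product of $|\sigma''-\sigma|$ over all triples. For each triple, every prime dividing $M(\sigma''-\sigma)$ divides $M$, and hence does not divide $M(\sigma'-\sigma)+1$. So Euclid's algorithm finds integers $g',g''$ with
\[
g'\cdot M(\sigma''-\sigma)-g''\cdot\big(M(\sigma'-\sigma)+1\big)=1.
\]
The triangle with vertices $(0,M\sigma)$, $(g',M\sigma'+1)$ and $(g'',M\sigma'')$ has area $1/2$, so its only integer points are its vertices. They represent the three pieces. A leftover $\sigma$ is represented by the one-point polytope $\{(0,M\sigma)\}$. This gives at most $n/3+3$ polytopes in the plane. We stack them in groups of $2^{m-1}$, filling the last group with copies of $\{0\}$, and call the resulting polytopes in $\RR^{m+1}$ \emph{bundles}.

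Let $a\coloneqq d-m-1$. The polytope $\Pc\subseteq\RR^a\times\RR^m\times\RR$ is a stack with addresses in $\{0,1\}^a$. The zero address holds $[-1,1]^m\times\{0\}$, and the $a$ unit vectors hold $\{0\}$. The following polytopes are put at distinct further addresses:
\begin{itemize}
\item the bundles;
\item for $j\in[c]$, the polytope $\{(y,M(\kappa_j+\tau_j^Ty))\mid y\in\Rc_j\}$, whose integer points represent the pieces $(j,y)$;
\item the segment $\{0\}^m\times[M\kappa_0,M\kappa_0+\beta]$, all of whose integer points represent the spare piece.
\end{itemize}
Unused addresses hold $\{0\}$. There are enough addresses, because by $a\leq d-2$ and~\eqref{eq:budget},
\[
1+a+\Big(\frac{n/3+3}{2^{m-1}}+1\Big)+c+1\leq\frac{4n/3}{2^{m+1}}+c+d+4\leq2^a.
\]
Finally, we set $q\coloneqq(\beta\one,\,0,\,M\beta+\beta)\in\ZZ^a\times\ZZ^m\times\ZZ$.

\begin{claim}
\label{cl:points}
We have $q\in\IntCone(\Pc\cap\ZZ^d)$ if and only if some multiset of pieces has total value $\beta$.
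\end{claim}

\begin{claimproof}
Every integer point of $\Pc$ either has weight $0$, or represents a piece of some value $v\geq1$ and has weight in $[Mv,Mv+\beta]$. Suppose that $q$ is a sum of such points, and let $V$ be the total value of the represented pieces. Then $MV\leq M\beta+\beta\leq MV+\beta V$. Recall that $M>\beta^2$. The first inequality gives $V\leq\beta$. The second then gives $M(\beta-V)\leq\beta^2$, so $V=\beta$.

Conversely, take a multiset of total value $\beta$. It has at most $\beta$ pieces, exactly one of which is spare. Represent every other piece, of value $v$ say, by its point, which has weight $Mv$ or $Mv+1$. Let $\xi\leq\beta$ be the number of times the second case occurs, and represent the spare piece by the point of weight $M\kappa_0+\beta-\xi$. The sum of these points has weight $M\beta+\beta$, and its first $a$ coordinates lie in $[0,\beta]$. Now $\Pc$ contains the unit vectors of the first $a$ coordinates, as well as the unit vectors of the next $m$ coordinates and their negatives. Adding suitable copies of them yields $q$.
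\end{claimproof}

Claims~\ref{cl:pieces} and~\ref{cl:points} give the equivalence. We choose the bounding box of the stack using only $\Rc_j\subseteq[0,\Gamma]^m$. Then a local inequality enters the construction only as one inequality of the stack, which proves (i). The coefficients of~\eqref{eq:single} obey the bound in (ii). So does $M$, being a product of at most $n+2$ numbers obeying it, and hence so do $g'$, $g''$ and the coefficients of the stacks. The running time is clearly polynomial.
\end{proof}

Local inequalities can express arbitrary conditions once their arguments are lifted to a parabola, a familiar device in computational geometry. For $u\in\ZZ^k$, define an affine function on $\RR^{2k}$ by
\[
\dist_u(y)\coloneqq\sum_{i=1}^k\big(y(2i)-2u(i)\,y(2i-1)+u(i)^2\big).
\]
If $y=(v(1),v(1)^2,\ldots,v(k),v(k)^2)$ with $v\in\ZZ^k$, then $\dist_u(y)=\sum_i(v(i)-u(i))^2$. This is $0$ for $v=u$, and at least $1$ otherwise. We now generate the points of a parabola using about one free unknown per bit.

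\begin{lemma}
\label{lem:parabola}
Fix an integer $s\geq1$. Given $h\geq1$, one can compute in time $2^{\Oh(h)}$ a block program of type $((s+13)h,\,h,\,6)$ in which the last two unknowns of the last block range exactly over $\{(u,u^2)\mid u\in[2^{sh}]_0\}$. It has $\Oh(h)$ equations, and all its numbers have $\Oh(h)$ bits.
\end{lemma}

\begin{proof}
Take $h$ copies of the table for $\{(v,v^2)\mid v\in[2^s]_0\}$ from Lemma~\ref{lem:table}(a). Their unknowns are the free ones. For $i\in[h]$, add equations stating that
\begin{itemize}
\item $(y_i(1),y_i(2))$ equals $(y_{i-1}(5),y_{i-1}(6))$, or $(0,0)$ if $i=1$;
\item $(y_i(3),y_i(4))$ equals the output of the $i$-th table; and
\item $y_i(5)=2^sy_i(1)+y_i(3)$.
\end{itemize}
For all $u\in[2^{s(i-1)}]_0$ and $v\in[2^s]_0$, add the two local inequalities expressing that
\[
\big|y_i(6)-(2^su+v)^2\big|\leq4^{sh}\cdot\dist_{(u,v)}\big(y_i(1),\ldots,y_i(4)\big).
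\]
Suppose that $y_i$ begins with $(u,u^2,v,v^2)$ for such $u,v$. The inequalities for this pair force $y_i(6)=y_i(5)^2$. Those for the other pairs then hold, since both squares lie in $[0,4^{sh}]$. By induction on $i$, every choice of solutions of the tables, with outputs $(v_i,v_i^2)$, extends uniquely to the blocks, and $y_h$ ends with $(u,u^2)$ for $u=\sum_i2^{s(h-i)}v_i$. We take $\Gamma=2^{\Oh(h)}$ large enough for all these solutions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:seth}]
Suppose that such an algorithm exists for some $\eps\in(0,3/4)$. Fix $k\geq3$ and put $m\coloneqq2k$. Choose a constant $s$ so large that
\begin{equation}
\label{eq:theta}
\theta\coloneqq\frac{\frac43(s+13)+2^{m+1}}{s}\qquad\text{satisfies}\qquad\theta\cdot\Big(\frac34-\frac\eps2\Big)<1.
\end{equation}
Below, $d$ is sufficiently large, and hidden constants may depend on $k$ and $\eps$.

We first solve \kSAT on formulas with $n_d\coloneqq\lfloor(\frac34-\frac\eps2)2^d\rfloor$ variables. Let $g\coloneqq\lceil n_d^{1/(2k)}\rceil\geq k$ and $h\coloneqq\lceil n_d/(sg)\rceil$. Split the variables into $g$ groups of size at most $sh$. For each group, take a copy of the program from Lemma~\ref{lem:parabola}. It produces a pair $(u,u^2)$, and we read the bits of $u$ as an assignment to the group. For every set of $k$ groups, add a block $y$ of dimension $2k$, with equations making it the concatenation of their $k$ pairs. Give it the local inequality $\dist_u(y)\geq1$ for every $u\in[2^{sh}]_0^k$ whose partial assignment falsifies some clause. Take $\Gamma=2^{\Oh(h)}$ large enough to exclude no solution. Every clause meets at most $k$ groups, so the program is solvable if and only if the formula is satisfiable.

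The program has $(s+13)gh$ free unknowns and at most $gh+g^k$ blocks of dimension at most~$m$. Since $sgh\leq n_d+sg$, the left-hand side of~\eqref{eq:budget} is at most
\[
\theta\cdot sgh+\Oh(g^k+d)\leq\theta n_d+\Oh(\sqrt{n_d})\leq2^d.
\]
So Lemma~\ref{lem:embed} gives an equivalent instance of \PointInCone in dimension $d$. Its length and the time to compute it are $2^{\Oh(h)}$, where $h=\Oh(2^{(1-1/(2k))d})$. In particular $\enc^{2^{o(d)}}=2^{o(2^d)}$, and the formula is decided in time
\[
2^{(3/4-\eps+o(1))2^d}\leq2^{n_d-\eps2^d/3}.
\]

Now take a formula with any large number $n$ of variables, and let $d\coloneqq\lfloor\log n\rfloor$. Then $n_d\leq n$ and $2^d>n/2$. Try all assignments to $n-n_d$ of the variables, and solve each residual formula as above. The total time is $2^{(1-\eps/6)n}\cdot n^{\Oh(1)}$. As $\eps$ does not depend on $k$, this contradicts the SETH.
\end{proof}

\section{Separation oracles}
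\label{sec:oracle}

It remains to prove Theorem~\ref{thm:oracle}. We say that a finite list of linear inequalities with integer coefficients \emph{excludes} $q\in\ZZ^d$ if the polytope $\Pc$ it defines has $q\notin\IntCone(\Pc\cap\ZZ^d)$. An inequality of such a list is \emph{critical} if the list without it no longer excludes $q$.

\begin{theorem}
\label{thm:helly}
Every list excluding a point $q\in\ZZ^d$ has a sublist of at most $2^{2^d}$ inequalities that excludes $q$. On the other hand, for every $\eps>0$ and all sufficiently large $d$, there is a list excluding some $q\in\ZZ^d$ that contains a bounding box and, apart from it, at least $3\cdot2^{(3/4-\eps)2^d}$ critical inequalities. All numbers in this list and in $q$ have $2^{\Oh(d)}$ bits.
\end{theorem}

\begin{proof}
Let $u_i^Tx\leq b_i$, $i\in[r]$, be an inclusion-wise minimal list excluding $q$. We show that $r\leq2^{2^d}$. A \emph{representation} is a finite multiset $X$ of points of $\ZZ^d$ with sum $q$. Define $f(X)\in\ZZ_{\geq0}^r$ by
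\[
f(X)(i)\coloneqq\sum_{x\in X}\max\{0,\,u_i^Tx-b_i\}.
\]
Call $\eta\in\ZZ_{\geq0}^r$ \emph{unattainable} if no representation has $f(X)\leq\eta$. The zero vector is unattainable. By minimality, for every $i$ there is a representation for which $f$ vanishes outside coordinate $i$, so there are only finitely many unattainable vectors. Let $\eta$ be a maximal one. Then for each $i\in[r]$ some representation $X_i$ has $f(X_i)\leq\eta+e_i$, where $e_i$ is the $i$-th unit vector.

The \emph{signature} of a representation records, for each of the $2^d$ classes of $\ZZ^d$ modulo $2$, the parity of the number of its points in that class. If $r>2^{2^d}$, then $X_i$ and $X_j$ have the same signature for some $i\neq j$. Their union as multisets splits into pairs of points congruent modulo $2$. The midpoints of these pairs are integral and sum to $q$, so they form a representation $X$. By convexity,
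\[
f(X)\leq\tfrac12\big(f(X_i)+f(X_j)\big)\leq\eta+\tfrac12(e_i+e_j).
\]
As $f(X)$ is integral, $f(X)\leq\eta$, a contradiction.

For the second statement, we may assume that $\eps<3/4$. Choose $s$ satisfying~\eqref{eq:theta} for $m=6$, and let $h\coloneqq\lfloor(\frac34-\frac\eps2)2^d/s\rfloor$. Add to the program of Lemma~\ref{lem:parabola} the local inequalities
\[
\dist_u\big(y_h(5),y_h(6)\big)\geq1\qquad\text{for }u\in[2^{sh}]_0.
\]
The inequality for $u$ removes exactly the solutions with $y_h(5)=u$. So the program has no solution, but it has one as soon as any of these inequalities is deleted. The left-hand side of~\eqref{eq:budget} is $\theta sh+\Oh(d)$, which is at most $2^d$ for large $d$. By Lemma~\ref{lem:embed}(i), we obtain an excluding list with a bounding box and $2^{sh}\geq3\cdot2^{(3/4-\eps)2^d}$ further inequalities that are critical. Lemma~\ref{lem:embed}(ii) bounds the bit-lengths.
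\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
For (a), take $q$ and the list from the second part of Theorem~\ref{thm:helly}. Let $\Pc$ be its polytope, and let $\Pc_1,\ldots,\Pc_N$, where $N\geq3\cdot2^{(3/4-\eps)2^d}$, arise by deleting one of the critical inequalities outside the bounding box. Then $\Pc$ gives a \textsc{No}-instance and each $\Pc_i$ a \textsc{Yes}-instance, with a common $\Delta$ of $2^{\Oh(d)}$ bits. Let each oracle return the first violated inequality on its list. The oracles for $\Pc$ and $\Pc_i$ then answer a query identically, unless the former returns the $i$-th critical inequality.

Consider an algorithm making at most $T$ queries. For any fixed random bits, its run on $\Pc_i$ coincides with its run on $\Pc$ for all but at most $T$ indices $i$. By averaging, for some $i$ the acceptance probabilities on $\Pc$ and on $\Pc_i$ differ by at most $T/N$. They must differ by at least $1/3$, so $T\geq N/3$.

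For (b), we may assume that $q\neq0$. Put $H\coloneqq2^{2^d}$. A \emph{candidate} is a set $X$ of at most $2^d$ integer points of $[-\Delta,\Delta]^d$ with $q\in\IntCone(X)$. There are at most $(2\Delta+1)^{d2^d}$ candidates, and by Theorem~\ref{thm:es} we have to decide whether $\Pc$ contains one. An inequality \emph{kills} a candidate if it is violated by one of its points. A candidate is \emph{alive} if no inequality received so far kills it.

\begin{claim}
\label{cl:center}
If some candidate is alive, then there is an alive candidate $X$ such that every inequality killing $X$ kills at least a $1/H$ fraction of the alive candidates.
\end{claim}

\begin{claimproof}
Otherwise, select for each alive candidate an inequality that kills it, but kills less than a $1/H$ fraction of the alive candidates. The selected inequalities, the received ones and those of the box $[-\Delta,\Delta]^d$ define a polytope containing no candidate. By Theorem~\ref{thm:es} they exclude $q$, and by Theorem~\ref{thm:helly} so does a sublist of at most $H$ of them. This sublist kills every candidate. However, only its selected members can kill an alive candidate, and at most $H$ of those cannot kill them all.
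\end{claimproof}

The algorithm works in rounds. If no candidate is alive, it rejects. Otherwise it finds $X$ as in Claim~\ref{cl:center}, by going through the finitely many ways in which an inequality can split the integer points of the box, and queries all points of $X$. If they all lie in $\Pc$, it accepts. If not, it receives an inequality that kills at least a $1/H$ fraction of the alive candidates. Thus there are $\Oh(H\cdot d2^d\log\Delta)$ rounds, each with at most $2^d$ queries.
\end{proof}

\appendix

\section{Aggregation and unimodular matrices}
\label{app:tools}

We supply the two proofs postponed from Section~\ref{sec:prelims}. Aggregation of equations is a classical technique; a variant of Lemma~\ref{lem:aggregate} with more auxiliary unknowns is used in~\cite{JOPT,JOP}.

\begin{proof}[Proof of Lemma~\ref{lem:aggregate}]
Let the equations be $a_j^Tx=b_j$ for $j=0,1,\ldots$, with all numbers at most $\gamma\geq1$ in absolute value. Put $Q\coloneqq\gamma(\Gamma+1)+1$, $a\coloneqq\sum_jQ^ja_j$ and $b\coloneqq\sum_jQ^jb_j$. For an integer vector $x$ with $\|x\|\leq\Gamma$, all residuals $a_j^Tx-b_j$ are less than $Q$ in absolute value. If $a^Tx=b$, then the first nonzero residual would be divisible by $Q$, so there is none. Thus for such $x$ the equation $a^Tx=b$ is equivalent to the system.

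Let $Q'\coloneqq|b|+(\Gamma+1)\|a\|+1$. We output the equation
\[
a^Tx+Q'(\one^Tx+x')=b+Q'\Gamma,
\]
with a new unknown $x'$. Its coefficients and right-hand side are positive, and the vectors named in the lemma satisfy it. Conversely, take any solution and let $\delta\coloneqq|\one^Tx+x'-\Gamma|$. If $\delta\geq1$, then
\[
Q'\delta=|a^Tx-b|\leq|b|+\|a\|(\Gamma+\delta)\leq(Q'-1)\delta,
\]
which is impossible. Hence $x'=\Gamma-\|x\|\geq0$ and $a^Tx=b$, so $x$ solves the system.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pencil}]
Given two integers, not both zero, the extended Euclidean algorithm provides a $2\times2$ integer matrix of determinant $1$ that turns a chosen one of them into $0$. Its entries are at most the larger of the two integers in absolute value. A \emph{step} applies such a matrix to two columns or to two rows. It increases the bit-length by at most a constant factor.

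Initially call all columns of $S$ active, and process the rows one by one. If the current row has a nonzero entry in an active column, use steps on active columns to clear this row in all of them but the last, and make that last column inactive. In the end the active columns are zero, and the inactive ones are linearly independent. As $S$ is singular, the first column is still active, and hence zero.

Next, for $j=2,\ldots,r$, clear the entries of column $j$ in rows $j,\ldots,r$, by steps that pair each of these rows with row $j-1$. The earlier columns vanish in all rows involved, so they do not change. After $\Oh(r^2)$ steps in total we have integer matrices $V,V'$ of determinant $1$ such that $VSV'$ is strictly upper triangular. Put $U_0\coloneqq V^{-1}(V')^{-1}$. Then
\[
\det(U_0+\lambda S)=\det(I+\lambda VSV')=1\qquad\text{for all }\lambda.
\]
The matrix $U_0$ is a product of the inverses of $\Oh(r^2)$ steps, each with entries of $2^{\Oh(r^2)}\cdot L$ bits. This gives the bounds on its bit-length and on the running time.
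\end{proof}

\end{document}
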